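# Sensitivity analysis of set-valued Borwein frontiers in Banach spaces via $\tau^w$-contingent derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le and Pham identified the $\tau^w$-contingent derivative of the Borwein perturbation map with the Borwein minimal set of the derivative of the feasible map, under hypotheses that make every nearby frontier a single point. We prove this formula for set-valued frontiers. We assume weak forms of semidifferentiability, uniform efficiency and compactness of sections, together with a condition ensuring that Borwein minimal points exist. We then treat calm perturbations with closed convex profile sets, when the unperturbed set has interior points and locally uniformly positive multipliers. If these multipliers satisfy a compactness condition, the formula is equivalent to weak semidifferentiability. If they do not, the derivative of the frontier is the whole derivative of the feasible map. When the objective space has a weak\* sequentially compact dual ball, these conditions on the unperturbed set are necessary and sufficient for the formula to hold for all weakly semidifferentiable perturbations of this kind. Finally, we show that the constrained formula of Le and Pham, stated with a Hadamard derivative, is valid exactly for decision spaces with the Schur property, and we give a corrected version.

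**Key words:** Parametric vector optimization, $\tau^w$-contingent derivative, Borwein perturbation map, normally minimal point, Schur property

## 1. Introduction

A basic question of sensitivity analysis in vector optimization is whether differentiation commutes with taking minimal points. Tanino [17] studied it for contingent derivatives, and his assumptions were relaxed in [9, 15]. For convex problems in Euclidean spaces, equality at normally minimal points was investigated by Tanino [18] and Shi [16]. Luc, Soleimani-damaneh and Zamani [11] proved equality for nonconvex multiobjective problems at uniformly efficient points. Directional compactness and epiderivatives were used in [2], and second-order developments appear in [1, 13].

In Banach spaces one may use the $\tau^w$-contingent derivative $D^w$ of Rodríguez-Marín and Sama [14], in which difference quotients converge weakly. For the feasible map $F$ and its Borwein frontier map $\mathcal B$, Le and Pham [10, Proposition 4.3] obtained
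$$D^w\mathcal B(\bar p,\bar y)(u)=\operatorname{BoMin}_K D^wF(\bar p,\bar y)(u),\tag{1.1}$$
and expressed the right-hand side through the objective and the constraints. They require every nearby problem to have an ideal point, and their compactness assumptions reduce the unperturbed feasible set to one point. The finite-dimensional theory of set-valued frontiers does not carry over, because weak limits of efficient difference quotients can be far from efficient. To our knowledge, the validity of (1.1) for set-valued frontiers in infinite dimensions has not been determined before.

We first prove (1.1) under four conditions, each implied by the hypotheses of [10] (Theorem 3.3). They require no convexity, allow set-valued frontiers, and cover translates of the unit ball of $\ell^2$ ordered by $\ell^2_+$.

For calm perturbations with closed convex profile sets we obtain an exact answer. It involves a uniform version (M1) of normal minimality and a compactness condition (M2) on multipliers, both of which concern only the unperturbed problem. Under (M1) and (M2), formula (1.1) is equivalent to weak semidifferentiability. Under (M1) without (M2), one has $D^w\mathcal B=D^wF$, and (1.1) fails in every direction (Theorem 3.5). If the objective space is, for instance, separable or reflexive, then (M1) and (M2) characterize the points at which (1.1) holds for all weakly semidifferentiable perturbations in this class (Theorem 3.6).

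Our tools are the dilating cones of Borwein and Zhuang [5], the scalarizing function of Gerth and Weidner [8], and the Brøndsted–Rockafellar theorem [6]. The idea of relating notions of differentiability to sequential properties of a Banach space comes from the work of Borwein and Fabian [4].

Section 2 contains the definitions and three lemmas. Section 3 studies (1.1) in the objective space. Section 4 treats problems with constraints and corrects the chain rule used in [10].

## 2. Preliminaries

Let $P,X,Y$ be real Banach spaces and let $K\ne\{0\}$ be a closed convex pointed cone in $Y$. We write $\mathbb B$ for closed unit balls, $\operatorname{bd}$ for the boundary, and $\rightharpoonup$ for weak convergence. The notation $t_n\downarrow0$ means $0<t_n\to0$. A space has the *Schur property* if its weakly convergent sequences converge in norm. Put
$$K^+=\{\lambda\in Y^*:\lambda\ge0\text{ on }K\},\qquad K^\#=\{\lambda\in Y^*:\lambda>0\text{ on }K\setminus\{0\}\}.$$
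The minimal and Borwein minimal sets of $A\subset Y$ are
$$\operatorname{Min}_KA=\{y\in A:(A-y)\cap(-K)=\{0\}\},$$
$$\operatorname{BoMin}_KA=\{y\in A:\operatorname{cl}\operatorname{cone}(A-y)\cap(-K)=\{0\}\}.$$

For $F:P\rightrightarrows Y$, let $G(p)=F(p)+K$ be the profile map and $\mathcal B(p)=\operatorname{BoMin}_KF(p)$ the Borwein frontier map. A point $(\bar p,\bar y)\in\operatorname{gr}\mathcal B$ is fixed, and base points are omitted from the notation for derivatives.

**Definition 2.1** ([14]) Let $H$ be a set-valued map from $P$ to a Banach space and let $\bar z\in H(\bar p)$. Put
$$H_t(u)=\frac{H(\bar p+tu)-\bar z}{t}.$$
Then $v\in D^wH(u)$ if there are $t_n\downarrow0$, $u_n\to u$ and $v_n\in H_{t_n}(u_n)$ with $v_n\rightharpoonup v$. We say that $(t_n,u_n,v_n)$ *generates* $v$.

The map $H$ is *weakly directionally compact* [10] if, whenever $t_n\downarrow0$ and $(u_n)$ converges, every sequence $v_n\in H_{t_n}(u_n)$ has a weakly convergent subsequence. The hypotheses on $F$ in [10, Proposition 4.3] are as follows.

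- **(H1)** $F$ is weakly directionally compact at $(\bar p,\bar y)$.
- **(H2)** $F(p)\subset\mathcal B(p)+K$ for $p$ near $\bar p$.
- **(H3)** $F$ is Lipschitz near $\bar p$.
- **(H4)** $F$ has a weak proto-derivative: each $v\in D^wF(u)$ can be generated with any prescribed $t_n\downarrow0$.
- **(H5)** $\mathcal B(p)$ is a singleton for $p$ near $\bar p$.

Taking $u_n=0$ shows that (H1) forces $F(\bar p)=\{\bar y\}$. We use the following conditions instead.

**Definition 2.2**

- **(D)** *Weak semidifferentiability.* For all $u\in P$, $v\in D^wF(u)$, $t_n\downarrow0$ and $u_n\to u$, there are, along a subsequence, $v_n\in G_{t_n}(u_n)$ with $v_n\rightharpoonup v$.
- **(U)** *Weak uniform efficiency.* One has $\operatorname{cl}Q\cap(-K)=\{0\}$. Here $Q$ is the cone of weak limits of sequences $(y_n'-y_n)/t_n$ with $t_n\downarrow0$, $(p_n,y_n)\to(\bar p,\bar y)$, $y_n\in\mathcal B(p_n)$ and $y_n'\in G(p_n)$.
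- **(S)** *Weak compactness of sections.* For each $u\in P$ and $v\in\operatorname{Min}_KD^wF(u)$, there are a generating sequence $(t_n,u_n,v_n)$ and $\varepsilon_n\downarrow0$ such that the sets
$$S_n=\{w\in F_{t_n}(u_n):d(v_n-w,K)\le\varepsilon_n\|v_n-w\|\}$$
have the following property: every sequence $w_j\in S_{n_j}$ with $n_j\to\infty$ has a weakly convergent subsequence.
- **(E)** *Existence.* Either (H2) holds, or $K^\#\neq\emptyset$ and $F(p)\cap r\mathbb B$ is weakly compact for all $r>0$ and all $p$ near $\bar p$.

For the convex theory, let $\Omega\subset Y$ be closed and convex, with $\Omega+K=\Omega$ and $\bar y\in\operatorname{BoMin}_K\Omega$. The set of unit multipliers at $y\in\Omega$ is
$$\Lambda(y)=\{\lambda\in Y^*:\|\lambda\|=1,\ \lambda\ge0\text{ on }\Omega-y\}\subset K^+.$$

**Definition 2.3** The map $F$ is a *calm convex perturbation* of $\Omega$ if $G(\bar p)=\Omega$ and there are $r,L>0$ such that, for $p$ near $\bar p$, the set $G(p)$ is closed and convex and
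$$G(p)\cap(\bar y+r\mathbb B)\subset\Omega+L\|p-\bar p\|\mathbb B,\qquad \Omega\cap(\bar y+r\mathbb B)\subset G(p)+L\|p-\bar p\|\mathbb B.\tag{2.1}$$
The graph of $G$ need not be convex. We consider two conditions on $(\Omega,\bar y)$.

- **(M1)** $\operatorname{int}\Omega\ne\emptyset$, and there is $c>0$ such that $\lambda(k)\ge c\|k\|$ for all $k\in K$, all $y\in\Omega$ near $\bar y$ and all $\lambda\in\Lambda(y)$.
- **(M2)** $\lambda_n(z_n)\to0$ whenever $y_n\to\bar y$, $\lambda_n\in\Lambda(y_n)$ and $z_n\rightharpoonup0$.

**Remark 2.4** In finite dimensions, (M1) reduces to normal minimality, that is, $\Lambda(\bar y)\subset\operatorname{int}K^+$. Condition (M2) is automatic in Schur spaces.

In a reflexive space, (M2) says that every such sequence $(\lambda_n)$ is relatively norm compact. Compactness clearly implies (M2). If compactness fails, we may pass to a subsequence and find unit vectors $x_n$ such that $\lambda_n\rightharpoonup\lambda$, $x_n\rightharpoonup x$ and $(\lambda_n-\lambda)(x_n)\ge\varepsilon>0$. Then $\liminf\lambda_n(x_n-x)\ge\varepsilon$, so (M2) fails.

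We use the Brøndsted–Rockafellar theorem [6] in the following form. Let $h$ be a proper lower semicontinuous convex function on $Y$, let $y\in\operatorname{dom}h$, $\mu\in Y^*$ and $\varepsilon>0$, and suppose that $h(y')\ge h(y)+\mu(y'-y)-\varepsilon$ for all $y'$. Then there are $\xi\in Y$ and $\nu\in\partial h(\xi)$ with $\|\xi-y\|\le\sqrt\varepsilon$ and $\|\nu-\mu\|\le\sqrt\varepsilon$.

**Lemma 2.5** *Let $y\in A\subset Y$. Suppose that for each $k\in K\setminus\{0\}$ there is $\lambda\in Y^*$ with $\lambda(k)>0$ and $\lambda\ge0$ on $A-y$. Then $y\in\operatorname{BoMin}_KA$. The converse holds if $A$ is convex.*

**Proof** Such a $\lambda$ is nonnegative on $\operatorname{cl}\operatorname{cone}(A-y)$ and negative at $-k$. For the converse, separate $-k$ from this closed convex cone. □

The next lemma adapts the dilation argument of [5].

**Lemma 2.6** *Assume that $K^\#\ne\emptyset$ and that $A\cap r\mathbb B$ is weakly compact for all $r>0$. Let $a\in A$ and $\varepsilon>0$. If*
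$$S=\{w\in A:d(a-w,K)\le\varepsilon\|a-w\|\}$$
*is bounded, then $S$ meets $\operatorname{BoMin}_KA$.*

**Proof** Take $\ell\in K^\#$ with $\|\ell\|=1$, and put
$$\Theta=\{k\in K:\ell(k)=1\},\qquad\delta=\tfrac12\min\{1,\varepsilon\},\qquad K_\delta=\operatorname{cl}\operatorname{cone}(\Theta+\delta\mathbb B).$$
A point $z=s(\theta+\delta b)$ with $s\ge0$, $\theta\in\Theta$, $b\in\mathbb B$ satisfies $\ell(z)\ge s/2$ and $d(z,K)\le s\delta$. Hence
$$d(z,K)\le2\delta\,\ell(z)\le\varepsilon\|z\|\qquad(z\in K_\delta).$$
It follows that $\ell>0$ on $K_\delta\setminus\{0\}$ and that $A\cap(a-K_\delta)\subset S$. The set $A\cap(a-K_\delta)$ is therefore weakly compact, and $\ell$ attains its minimum on it at some $w$. Then $(A-w)\cap(-K_\delta)=\{0\}$. Thus $\operatorname{cone}(A-w)$ misses the open set $-\operatorname{int}K_\delta$, and so does its closure. Since $K\setminus\{0\}\subset\operatorname{int}K_\delta$, we have $w\in\operatorname{BoMin}_KA$. □

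**Lemma 2.7** *Let $F$ be a calm convex perturbation of $\Omega$, let $(\bar p,\bar y)=(0,0)$, and assume (M1). Fix a unit vector $e\in K$ and put*
$$\varphi_p(y)=\inf\{s\in\mathbb R:y+se\in G(p)\}.$$
*There are $\rho,M>0$ and a neighborhood $V$ of $0\in P$ with the following properties.*

*(i) $\varphi_0(0)=0$. For $p\in V$, the convex function $\varphi_p$ is $M$-Lipschitz on $2\rho\mathbb B$, and $|\varphi_p-\varphi_0|\le M\|p\|$ on $\rho\mathbb B$.*

*(ii) If $(p_n,y_n)\to(0,0)$ and $-\mu_n\in\partial\varphi_{p_n}(y_n)$, then for large $n$ there are $\omega_n\in\Omega$, $\lambda_n\in\Lambda(\omega_n)$ and $\alpha_n\in[1,M]$ such that $\omega_n\to0$ and $\|\mu_n-\alpha_n\lambda_n\|\to0$.*

*(iii) Let $p\in V$ and $y\in\rho\mathbb B$. Every $\mu\in-\partial\varphi_p(y)$ satisfies $\mu(k)\ge\frac c2\|k\|$ on $K$. Moreover, $y\in\mathcal B(p)$ if and only if $\varphi_p(y)=0$.*

**Proof** For small $p$ we have $G(p)=\{\varphi_p\le0\}$ and $\varphi_p(y+se)=\varphi_p(y)-s$.

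(i) Minimality of $0$ gives $\varphi_0(0)=0$. Put $s=r/2$. If $se\in\operatorname{bd}\Omega$, there is $\lambda\in\Lambda(se)$. Since $0\in\Omega$ and $\lambda\in K^+$, we get $\lambda(e)=0$ and $\lambda\in\Lambda(0)$, contrary to (M1). So $se\in\operatorname{int}\Omega$, while $-se\notin\Omega$.

Choose $0<\eta\le s/2$ with $se+2\eta\mathbb B\subset\Omega$ and $d(-se,\Omega)>2\eta$. Let $p$ be small, with $L\|p\|\le\eta/4$. By (2.1), $-se+\eta\mathbb B$ misses $G(p)$, and $se+2\eta\mathbb B\subset G(p)+\eta\mathbb B$. As $G(p)$ is closed and convex, separation gives $se+\eta\mathbb B\subset G(p)$. Hence $|\varphi_p|\le s$ on $\eta\mathbb B$, and $\varphi_p$ is Lipschitz on $\frac\eta2\mathbb B$ with constant $M_0=4s/\eta$.

Let $\|y\|\le\rho:=\eta/4$. Then $y+\varphi_p(y)e\in G(p)\cap r\mathbb B$, so (2.1) yields $b$ with $\|b\|\le L\|p\|$ and $\varphi_0(y+b)\le\varphi_p(y)$. Thus $\varphi_0(y)\le\varphi_p(y)+M_0L\|p\|$. The opposite estimate is symmetric. Take $M=M_0\max\{1,L\}$.

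(ii) If $\|y\|\le\rho$ and $-\mu\in\partial\varphi_p(y)$, the subgradient inequality gives
$$\mu(e)=1,\qquad1\le\|\mu\|\le M,\qquad\mu\ge0\ \text{ on }\ G(p)-y-\varphi_p(y)e.\tag{2.2}$$
By (i), for large $n$ and all $y\in\rho\mathbb B$,
$$\varphi_0(y)\ge\varphi_0(y_n)-\mu_n(y-y_n)-2M\|p_n\|.$$
Apply the Brøndsted–Rockafellar theorem to the function equal to $\varphi_0$ on $\rho\mathbb B$ and to $+\infty$ elsewhere. For large $n$ it gives $-\nu_n\in\partial\varphi_0(\xi_n)$ with $\xi_n\to0$ and $\|\nu_n-\mu_n\|\to0$. By (2.2), we may take $\omega_n=\xi_n+\varphi_0(\xi_n)e$, $\alpha_n=\|\nu_n\|$ and $\lambda_n=\nu_n/\alpha_n$.

(iii) By (ii) and (M1), the first assertion holds after shrinking $\rho$ and $V$. Suppose $\varphi_p(y)=0$. A subgradient exists by continuity, so by (2.2) the point $y$ minimizes an element of $K^\#$ over $F(p)+K$. Hence $y\in F(p)$, and $y\in\mathcal B(p)$ by Lemma 2.5. Conversely, $y\in\mathcal B(p)$ gives $\varphi_p(y)\le0$, and strict inequality would contradict the minimality of $y$. □

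## 3. The $\tau^w$-contingent derivative of the Borwein frontier map in the objective space

We begin with the two inclusions in (1.1), without convexity.

**Proposition 3.1** *If (S) and (E) hold, then $\operatorname{Min}_KD^wF(u)\subset D^w\mathcal B(u)$ for all $u\in P$.*

**Proof** Let $v\in\operatorname{Min}_KD^wF(u)$, and take $(t_n,u_n,v_n)$ and $S_n$ from (S). The set $S_n$ is bounded for large $n$. Otherwise we could choose $w_j\in S_{n_j}$ with $n_j\to\infty$ and $\|w_j\|\to\infty$.

For large $n$ there is $w_n\in S_n\cap\mathcal B_{t_n}(u_n)$. This follows from (H2) in the first case of (E), and from Lemma 2.6 in the second. Along a subsequence, $w_n\rightharpoonup w\in D^w\mathcal B(u)\subset D^wF(u)$ and $d(v_n-w_n,K)\to0$. Since $d(\cdot,K)$ is weakly lower semicontinuous, $v-w\in K$. Minimality gives $v=w$. □

**Proposition 3.2** *If (D) and (U) hold, then $D^w\mathcal B(u)\subset\operatorname{BoMin}_KD^wF(u)$ for all $u\in P$.*

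**Proof** Let $(t_n,u_n,v_n)$ generate $v\in D^w\mathcal B(u)$, and let $w\in D^wF(u)$. By (D), along a subsequence there are $w_n\in G_{t_n}(u_n)$ with $w_n\rightharpoonup w$. The points $y_n=\bar y+t_nv_n$ and $y'_n=\bar y+t_nw_n$ show that $w-v\in Q$. Hence $\operatorname{cl}\operatorname{cone}(D^wF(u)-v)\subset\operatorname{cl}Q$, and (U) applies. □

Since Borwein minimal points are minimal, the two propositions give the following result.

**Theorem 3.3** *If (D), (U), (S) and (E) hold, then*
$$D^w\mathcal B(u)=\operatorname{BoMin}_KD^wF(u)=\operatorname{Min}_KD^wF(u)\qquad\text{for all }u\in P.$$

The next proposition shows that (H1)–(H5) imply these four conditions, and gives other ways to verify them. Following [11], call $\bar y$ *uniformly efficient* if there is a convex cone $K'\neq Y$ with $K\setminus\{0\}\subset\operatorname{int}K'$ such that $(F(p)-y)\cap(-K')=\{0\}$ whenever $y\in\operatorname{Min}_KF(p)$ and $(p,y)$ is near $(\bar p,\bar y)$.

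**Proposition 3.4**

*(i) (H3) and (H4) imply (D).*

*(ii) (H1) implies (S). Condition (S) also holds if $Y$ is reflexive and, for some $M>0$,*
$$\|y-\bar y\|\le M\big(\|p-\bar p\|+d(\bar y-y,K)\big)\qquad(p\text{ near }\bar p,\ y\in F(p)).$$

*(iii) Each of the following implies (U):*

- *(a) (H2) and (H5) hold;*
- *(b) $Y$ has the Schur property and $\bar y$ is uniformly efficient;*
- *(c) there are a nonempty norm compact set $\Sigma\subset K^\#$ and $M\ge0$ such that $\max_{\lambda\in\Sigma}\lambda(y'-y)\ge-M\|y'-y\|^2$ whenever $y\in\mathcal B(p)$, $y'\in G(p)$ and $(p,y,y')$ is near $(\bar p,\bar y,\bar y)$.*

**Proof** (i) Given $v\in D^wF(u)$, $t_n\downarrow0$ and $u_n\to u$, condition (H4) gives a generating sequence $(t_n,u_n',v_n')$. By (H3), $d(v_n',F_{t_n}(u_n))=O(\|u_n-u_n'\|)\to0$.

(ii) The first claim is immediate. For the second, take any generating sequence and any $\varepsilon_n\downarrow0$. For large $n$, every $w\in S_n$ satisfies
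$$\|w\|\le M(\|u_n\|+\|v_n\|+\varepsilon_n\|v_n-w\|).$$
So the sets $S_n$ eventually lie in one ball, and reflexivity applies.

(iii) In case (a), $Q\subset K$. In case (b), $G(p)-y$ misses $-\operatorname{int}K'$ for the relevant $(p,y)$. The limits defining $Q$ are norm limits, so $\operatorname{cl}Q$ also misses $-\operatorname{int}K'$. In case (c), the function $\sigma=\max_{\lambda\in\Sigma}\lambda$ is positively homogeneous and weakly sequentially continuous. Hence $\sigma\ge0$ on $\operatorname{cl}Q$, whereas $\sigma<0$ on $-K\setminus\{0\}$. □

For calm convex perturbations satisfying (M1), we can decide exactly when (1.1) holds.

**Theorem 3.5** *Let $F$ be a calm convex perturbation of $\Omega$, and assume (M1).*

*(i) Suppose that (M2) holds. Then (1.1) holds for all $u\in P$ if and only if $F$ satisfies (D). In that case $\mathcal B$ is semidifferentiable in norm: $d(v,\mathcal B_{t_n}(u_n))\to0$ whenever $v\in D^w\mathcal B(u)$, $t_n\downarrow0$ and $u_n\to u$.*

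*(ii) Suppose that (M2) fails. Then*
$$D^w\mathcal B(u)=D^wF(u)=D^wG(u)\qquad\text{for all }u\in P,$$
*and (1.1) fails for every $u$.*

**Proof** Assume $(\bar p,\bar y)=(0,0)$ and use the notation of Lemma 2.7. Given $t_n\downarrow0$ and $u_n\to u$, put
$$\psi_n(v)=\varphi_{t_nu_n}(t_nv)/t_n.$$
On any fixed bounded set and for large $n$, the function $\psi_n$ is $M$-Lipschitz, $|\psi_n(v)|\le M(\|u_n\|+\|v\|)$, and
$$v\in G_{t_n}(u_n)\iff\psi_n(v)\le0,\qquad v\in\mathcal B_{t_n}(u_n)\iff\psi_n(v)=0.$$
In particular, for each $v\in Y$ and large $n$,
$$v+\psi_n(v)e\in\mathcal B_{t_n}(u_n).\tag{3.1}$$
Thus $v+ae\in D^w\mathcal B(u)$ for every cluster value $a$ of the bounded sequence $(\psi_n(v))$. In particular, $D^w\mathcal B(u)\ne\emptyset$.

(i) By Lemma 2.7(ii) and (M2),
$$\mu_n(z_n)\to0\quad\text{if }(v_n)\text{ is bounded},\ -\mu_n\in\partial\psi_n(v_n),\ z_n\rightharpoonup0.\tag{3.2}$$
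Applying the subgradient inequality at $v_n$ and at $v$, we deduce that
$$\psi_n(v_n)-\psi_n(v)\to0\quad\text{whenever }v_n\rightharpoonup v.\tag{3.3}$$

Let $(t_n,u_n,v_n)$ generate $v\in\operatorname{Min}_KD^wF(u)$. By (3.3), any cluster value $a$ of $(\psi_n(v))$ is nonpositive. Since $v+ae\in D^w\mathcal B(u)\subset D^wF(u)$, minimality forces $a=0$. Hence $\operatorname{Min}_KD^wF(u)\subset D^w\mathcal B(u)$.

Now assume (D). Let $(t_n,u_n,v_n)$ generate $v\in D^w\mathcal B(u)$, and choose $-\mu_n\in\partial\psi_n(v_n)$. Given $w\in D^wF(u)$, take $w_n\in G_{t_n}(u_n)$ with $w_n\rightharpoonup w$ along a subsequence. Then $\mu_n(w_n-v_n)\ge0$, so (3.2) gives $\liminf\mu_n(w-v)\ge0$ along this subsequence. For $k\in K$,
$$\tfrac c2\|k\|\le\mu_n(k)\le M\|w-v+k\|-\mu_n(w-v).$$
Therefore $\frac c2\|k\|\le M\|z+k\|$ for all $k\in K$ and $z\in D^wF(u)-v$. By homogeneity and continuity, this extends to $z\in\operatorname{cl}\operatorname{cone}(D^wF(u)-v)$. If such a $z$ equals $-k$, then $k=0$. Thus $v\in\operatorname{BoMin}_KD^wF(u)$, and (1.1) follows.

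Conversely, suppose that (1.1) holds for all $u$. Then each line $v+\mathbb Re$ meets $D^w\mathcal B(u)$ at most once. By (3.1), $\psi_n(v)$ converges to a number $\psi(u,v)$ that does not depend on $(t_n,u_n)$. By (3.3), $\psi(u,v)\le0$ for $v\in D^wF(u)$, and $\psi(u,v)=0$ for $v\in D^w\mathcal B(u)$. In the first case, the points $v+\max\{\psi_n(v),0\}e\in G_{t_n}(u_n)$ converge to $v$, which proves (D). In the second case, (3.1) proves semidifferentiability in norm.

(ii) After extracting a subsequence and rescaling, we have $y_n\to0$, $\lambda_n\in\Lambda(y_n)$ and $z_n\rightharpoonup0$ with $\lambda_n(z_n)\le-1$. Let $(t_n,u_n,v_n)$ generate $v\in D^wG(u)$. Passing to a subsequence of $(y_n,\lambda_n,z_n)$ alone, we may assume $\|y_n\|\le t_n$. Choose
$$N>1+\sup_n(\|v_n\|+L\|u_n\|).$$
If $n$ is large and $v_n+Nz_n\in G_{t_n}(u_n)$, then (2.1) gives
$$\|v_n\|-N\ge\lambda_n(v_n+Nz_n)\ge\lambda_n(y_n)/t_n-L\|u_n\|\ge-1-L\|u_n\|,$$
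contrary to the choice of $N$. Hence $\psi_n(v_n)\le0<\psi_n(v_n+Nz_n)$ for large $n$. By continuity, $\psi_n(v_n+s_nz_n)=0$ for some $s_n\in[0,N]$. The points $v_n+s_nz_n$ belong to $\mathcal B_{t_n}(u_n)$ and converge weakly to $v$.

This proves $D^wG(u)\subset D^w\mathcal B(u)$, and the reverse inclusions are trivial. The common value is nonempty and invariant under addition of $K$, so it contains nonminimal points. Thus (1.1) fails. □

The next theorem shows that (M1) is also forced if the formula is to hold for all perturbations.

**Theorem 3.6** *Suppose that the unit ball of $Y^*$ is weak\* sequentially compact, as it is when $Y$ is separable or reflexive. Let $\Omega=\Omega+K$ be closed and convex, and let $\bar y\in\operatorname{BoMin}_K\Omega$. The following are equivalent.*

*(i) For every Banach space $P$, every calm convex perturbation of $\Omega$ satisfying (D) obeys (1.1) for all $u\in P$.*

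*(ii) The same is true for $P=\mathbb R$.*

*(iii) (M1) and (M2) hold.*

**Proof** Theorem 3.5 gives (iii)⇒(i), and (i)⇒(ii) is trivial. Assume (ii), take $(\bar p,\bar y)=(0,0)$, and put $T=\operatorname{cl}\operatorname{cone}\Omega$. The convex sets $\Omega/t$ increase as $t$ decreases, so
$$d(v,\Omega/t)\to0\quad\text{as }t\downarrow0,\text{ for every }v\in T.\tag{3.4}$$

*Step 1. There are no $k\in K\setminus\{0\}$, $t_n\downarrow0$ and $v_n\rightharpoonup k$ with $t_nv_n\in\operatorname{bd}\Omega$.*

Suppose there are. We may assume $t_{n+1}<t_n/3$. Choose $w_n\notin\Omega$ with $\|w_n-t_nv_n\|\le t_n^2$. On the disjoint intervals $[t_n/2,3t_n/2]$, put
$$w(p)=w_n+2\,|p/t_n-1|\,(t_nv_n-w_n),\qquad F(p)=\operatorname{cl}\operatorname{conv}\big(\Omega\cup(w(p)+K)\big).$$
Put $F(p)=\Omega$ elsewhere. Then $F=F+K$ is Lipschitz, and $\Omega\subset F(p)\subset\Omega+5p^2\mathbb B$. Hence $F$ is a calm convex perturbation. By (3.4), $D^wF(u)=T$ for all $u$, and (D) holds.

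We claim that $w_n\in\mathcal B(t_n)$. Choose $\mu\in Y^*$ with $\mu(w_n)<\inf_\Omega\mu$. Then $\mu\in K^+$. Given $k'\in K\setminus\{0\}$, Lemma 2.5 provides $\nu\in Y^*$ with $\nu\ge0$ on $\Omega$ and $\nu(k')>0$. For small $\delta>0$,
$$(\mu+\delta\nu)(w_n)<\inf_\Omega\mu\le\inf_\Omega(\mu+\delta\nu).$$
So $\mu+\delta\nu\in K^+$ attains its minimum over $F(t_n)$ at $w_n$, and it is positive at $k'$. Lemma 2.5 proves the claim.

Since $w_n/t_n\rightharpoonup k$, we obtain $k\in D^w\mathcal B(1)$. But $0\in T$, so $k$ is not minimal in $D^wF(1)=T$. This contradicts (ii).

*Step 2. $K\setminus\{0\}\subset\operatorname{int}\Omega$, and (M2) holds.*

Let $k\in K\setminus\{0\}$. By Step 1, $sk\in\operatorname{int}\Omega$ for all small $s>0$. Since $\Omega+K=\Omega$, also $k\in\operatorname{int}\Omega$.

If (M2) fails, there are $y_n\to0$, $\lambda_n\in\Lambda(y_n)$ and $z_n\rightharpoonup0$ with $\lambda_n(z_n)\le-3$. Fix a unit vector $e\in K$ and put $t_n=\|y_n\|+1/n$. Then $\lambda_n(t_n(e+z_n)-y_n)<0$, so $t_n(e+z_n)\notin\Omega$. As $t_ne\in\Omega$, there is $s_n\in[0,1]$ with $t_n(e+s_nz_n)\in\operatorname{bd}\Omega$. This contradicts Step 1.

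*Step 3. (M1) holds.*

Otherwise there are $y_n\to0$, $\lambda_n\in\Lambda(y_n)$ and unit vectors $k_n\in K$ with $\lambda_n(k_n)\to0$. Apply the Brøndsted–Rockafellar theorem to the indicator function of $K$, the point $k_n$ and the functional $-\lambda_n$. For large $n$ we obtain $\mu_n\in K^+$ and $k_n'\in K\setminus\{0\}$ with
$$\mu_n(k_n')=0,\qquad\|\mu_n-\lambda_n\|\to0.$$

Passing to a subsequence, let $\lambda_n\to\lambda$ weak\*. Then $\lambda\ge0$ on $\Omega$. Choose $e\in K\setminus\{0\}$ and $\eta>0$ with $e+\eta\mathbb B\subset\Omega$. Then $\lambda_n(e)\ge\eta-\|y_n\|$, so $\lambda\neq0$. Hence $\lambda>0$ on $\operatorname{int}\Omega$, and $\lambda\in K^\#$ by Step 2. Rescale $e$ so that $\lambda(e)=1$. By (M2),
$$\mu_{n_j}(v_j)\to\lambda(v)\quad\text{whenever }n_j\to\infty\text{ and }v_j\rightharpoonup v.\tag{3.5}$$

For real $p\ne0$, choose an index $n(p)\ge1/|p|$ such that
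$$\|y_{n(p)}\|+\|\mu_{n(p)}-\lambda_{n(p)}\|\le|p|,\qquad\mu_{n(p)}(e)\ge\tfrac12.$$
Define
$$F(0)=\Omega,\qquad F(p)=\{y\in\Omega:\mu_{n(p)}(y)\ge|p|\}\quad(p\neq0).$$
These sets are closed, convex and invariant under addition of $K$. For $y\in\Omega\cap\mathbb B$ we have $\mu_{n(p)}(y)\ge-|p|$, and so $y+4|p|e\in F(p)$. Thus $F$ is a calm convex perturbation.

By (3.5), $D^wF(u)\subset T_u:=\{v\in T:\lambda(v)\ge|u|\}$. Conversely, let $v\in T_u$, $t_j\downarrow0$ and $u_j\to u$. By (3.4), choose $v_j\to v$ with $t_jv_j\in\Omega$. Put
$$s_j=2\max\{0,\ |u_j|-\mu_{n(t_ju_j)}(v_j)\},$$
with $s_j=0$ if $u_j=0$. Then $s_j\to0$ and $v_j+s_je\in F_{t_j}(u_j)$. Hence $D^wF(u)=T_u$, and (D) holds.

By Lemma 2.5, $e\in\operatorname{BoMin}_KT_1$. So (ii) gives $t_j\downarrow0$, $u_j\to1$ and $v_j\rightharpoonup e$ with $t_jv_j\in\mathcal B(t_ju_j)$. By Step 1, $t_jv_j\in\operatorname{int}\Omega$ for large $j$. Then $t_jv_j-\delta k'_{n(t_ju_j)}\in F(t_ju_j)$ for small $\delta>0$, which contradicts the minimality of $t_jv_j$. □

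Both cases of Theorem 3.5 occur at uniformly efficient points.

**Example 3.7** Let $Z$ be a Banach space, give $Y=\mathbb R\times Z$ the sum norm, and let $K=\{(s,z):s\ge2\|z\|\}$. For a convex $1$-Lipschitz function $g:Z\to\mathbb R$, put
$$\Omega=\{(s,z):s\ge g(z)\},\qquad F(p)=\Omega+(p,0)\quad(p\in\mathbb R).$$
Take $\bar p=0$ and $\bar y=(g(\bar z),\bar z)$. The multipliers at $(g(z),z)$ are the functionals $(1,-z^*)$ with $z^*\in\partial g(z)$, so (M1) holds with $c=1/3$. The map $F$ is Lipschitz and satisfies (D), as in (3.4). The cone $K'=\{(s,z):s\ge\frac32\|z\|\}$ shows that $\bar y$ is uniformly efficient.

(a) For $g=\|\cdot\|$ and $\bar z=0$, condition (M2) holds exactly when $Z$ has the Schur property. Every nonzero Banach space is isomorphic to some $\mathbb R\times Z$. Combining Theorem 3.5(ii) with Propositions 3.2 and 3.4, we obtain a characterization: uniform efficiency and (D) imply $D^w\mathcal B(u)\subset\operatorname{BoMin}_KD^wF(u)$ for all cones and all maps into $Y$ if and only if $Y$ has the Schur property.

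(b) Let $Z=\ell^2$ and let $g$ be Gâteaux differentiable at $\bar z$. Subgradients at points $z_n\to\bar z$ then converge weakly to $g'(\bar z)$. By Šmulian's criterion, they always converge in norm if and only if $g$ is Fréchet differentiable at $\bar z$. By Remark 2.4 and Theorem 3.5, formula (1.1) at such a point is equivalent to Fréchet differentiability.

A continuous convex function on $\ell^2$ is Fréchet differentiable on a dense $G_\delta$ set and Gâteaux differentiable outside an Aronszajn null set (see [3]). By [12], some equivalent norm on $\ell^2$ is Fréchet differentiable only on an Aronszajn null set. Take for $g$ a $1$-Lipschitz positive multiple of this norm. Then (1.1) holds for a residual set of $\bar z$, yet $D^w\mathcal B=D^wF$ for all $\bar z$ outside an Aronszajn null set.

## 4. The $\tau^w$-contingent derivative of the Borwein perturbation map of a constrained problem

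Let $f:P\times X\to Y$, $C:P\rightrightarrows X$ and $F(p)=f(p,C(p))$. Fix $\bar x\in C(\bar p)$ with $f(\bar p,\bar x)=\bar y\in\mathcal B(\bar p)$. Derivatives of $C$ are taken at $(\bar p,\bar x)$. The remaining hypotheses of [10, Proposition 4.3] are:

- **(H6)** $f$ is Hadamard differentiable at $(\bar p,\bar x)$, with derivative $f'$.
- **(H7)** $C$ is weakly directionally compact at $(\bar p,\bar x)$.

We replace them by the following conditions.

- **(W)** There is a bounded linear operator $f':P\times X\to Y$ such that
$$\frac{f(\bar p+t_nu_n,\bar x+t_nx_n)-\bar y}{t_n}\rightharpoonup f'(u,x)$$
whenever $(t_n,u_n,x_n)$ generates $x\in D^wC(u)$.
- **(R)** Each $v\in D^wF(u)$ has a generating sequence $(t_n,u_n,v_n)$ such that $\bar y+t_nv_n=f(\bar p+t_nu_n,\bar x+t_nx_n)$ for a weakly convergent sequence $x_n\in C_{t_n}(u_n)$.

Condition (W) holds if $f$ is Fréchet differentiable at $(\bar p,\bar x)$, or if (H6) holds and $X$ has the Schur property. Condition (R) follows from (H7). It also holds if $X$ is reflexive and, for some $M>0$ and all $(p,y)\in\operatorname{gr}F$ near $(\bar p,\bar y)$,
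$$d\big(\bar x,\{x\in C(p):f(p,x)=y\}\big)\le M(\|p-\bar p\|+\|y-\bar y\|),$$
since the sequence $(x_n)$ can then be chosen bounded.

**Theorem 4.1** *Assume (D), (U), (S), (E), (W) and (R). Then, for all $u\in P$,*
$$D^w\mathcal B(u)=\operatorname{BoMin}_KD^wF(u)=\operatorname{BoMin}_K\{f'(u,x):x\in D^wC(u)\}.\tag{4.1}$$

**Proof** By (W), $f'(u,x)\in D^wF(u)$ for every $x\in D^wC(u)$. Conversely, for $v\in D^wF(u)$, condition (R) gives $x_n\rightharpoonup x\in D^wC(u)$, and (W) gives $v=f'(u,x)$. Now apply Theorem 3.3. □

Hadamard differentiability does not control weakly convergent directions. For this reason the second equality in [10, Proposition 4.3] needs a correction such as (W).

**Proposition 4.2** *Hypotheses (H1)–(H7) imply (4.1) for all problems with decision space $X$ if and only if $X$ has the Schur property.*

**Proof** Sufficiency follows from Proposition 3.4 and Theorem 4.1.

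If $X$ lacks the Schur property, choose unit vectors $a_n\rightharpoonup0$. The set $A_0=\operatorname{cl}\operatorname{conv}\{a_n:n\ge1\}\subset\mathbb B$ contains $0$ and is weakly compact by Krein's theorem. Put $A=\{sa_{\lceil1/s\rceil}:s>0\}$, and define
$$P=Y=\mathbb R,\qquad K=\mathbb R_+,\qquad C(p)=|p|A_0,\qquad f(p,x)=d(x,A)-\|x\|.$$
Take all base points equal to $0$. Since $0\in\operatorname{cl}A$, we have $-\|x\|\le f(p,x)\le0$. For $p\ne0$, the convex set $C(p)$ contains $0$ and a point of $A$ of norm $|p|$. Hence $F(p)=[-|p|,0]$ and $\mathcal B(p)=\{-|p|\}$. Conditions (H1)–(H5) and (H7) follow.

Let $x\in X$ and $t_j\downarrow0$. Choose $s_j>0$ such that, with $n_j=\lceil1/s_j\rceil$,
$$\|t_jx-s_ja_{n_j}\|\le d(t_jx,A)+t_j^2.$$
Then $s_j\le2t_j\|x\|+t_j^2$. So $n_j\to\infty$ and $x-(s_j/t_j)a_{n_j}\rightharpoonup x$. Weak lower semicontinuity of the norm gives $\liminf d(t_jx,A)/t_j\ge\|x\|$, and therefore $f(0,t_jx)/t_j\to0$. As $f$ is Lipschitz and independent of $p$, (H6) holds with $f'=0$.

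For $u=1$, the left-hand side of (4.1) is $\{-1\}$, while the right-hand side is $\{0\}$. □

For convex data, Hadamard differentiability suffices, and no compactness assumption on $F$ or $C$ is needed. We use the Robinson–Ursescu theorem (see [7]) in the following form. If a map $H$ between Banach spaces has closed convex graph, $\bar p\in\operatorname{int}\operatorname{dom}H$ and $\bar z\in H(\bar p)$, then there are $r,L>0$ such that
$$H(p)\cap(\bar z+r\mathbb B)\subset H(p')+L\|p-p'\|\mathbb B\qquad(p,p'\text{ near }\bar p).\tag{4.2}$$

**Theorem 4.3** *Let $\operatorname{gr}C$ be closed and convex, with $\bar p\in\operatorname{int}\operatorname{dom}C$. Let $f$ be $K$-convex on $P\times X$ and satisfy (H6). Assume that $\operatorname{gr}G$ is closed and that $\Omega=G(\bar p)$ satisfies (M1) at $\bar y$. Put*
$$\Gamma(u)=\operatorname{cl}\big(\{f'(u,x):x\in D^wC(u)\}+K\big).$$
*Then, for all $u\in P$,*
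$$D^w\mathcal B(u)=\begin{cases}\operatorname{BoMin}_K\Gamma(u)&\text{if (M2) holds},\\ \Gamma(u)&\text{if (M2) fails}.\end{cases}$$

**Proof** The point $\bar y$ lies on $\operatorname{bd}\Omega$, so (M1) and Lemma 2.5 give $\bar y\in\operatorname{BoMin}_K\Omega$. Let $(H,\bar z)$ be either $(C,\bar x)$ or $(G,\bar y)$. Then $H$ has closed convex graph and satisfies (4.2). By convexity,
$$\operatorname{gr}D^wH=\operatorname{cl}\operatorname{cone}\big(\operatorname{gr}H-(\bar p,\bar z)\big).$$
As in (3.4), for any $t_n\downarrow0$, each point $(u,z)$ of this cone is a norm limit of points $(u_n',z_n')$ with $z_n'\in H_{t_n}(u_n')$. By (4.2), $u_n'$ can be replaced by any prescribed $u_n\to u$.

Thus $G$ is a calm convex perturbation of $\Omega$ satisfying (D). By Lemma 2.7(iii), the Borwein frontier maps of $F$ and $G$ coincide near $(\bar p,\bar y)$. By Theorem 3.5 applied to $G$, it remains to prove that $D^wG(u)=\Gamma(u)$.

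The norm approximations above and (H6) give $f'(u,x)\in D^wG(u)$ for all $x\in D^wC(u)$. Since $D^wG(u)$ is closed and invariant under addition of $K$, it contains $\Gamma(u)$.

Conversely, let $(t_n,u_n,v_n)$ generate $v\in D^wG(u)$. By $K$-convexity,
$$f(p,x)-\bar y\in f'(p-\bar p,x-\bar x)+K\qquad\text{for all }(p,x).$$
Hence $v_n\in f'(u_n,x_n)+K$ for some $x_n\in C_{t_n}(u_n)\subset D^wC(u_n)$. By (4.2), for large $n$ there are
$$\xi_n\in C(\bar p+u-u_n)-\bar x\subset D^wC(u-u_n)$$
with $\xi_n\to0$. As $\operatorname{gr}D^wC$ is a convex cone, $x_n+\xi_n\in D^wC(u)$. Therefore $v_n+f'(u-u_n,\xi_n)\in\Gamma(u)$. These points converge weakly to $v$, and $\Gamma(u)$ is closed and convex, so $v\in\Gamma(u)$. □

The last example applies Theorem 4.1 with an ordering cone that has neither interior points nor a bounded base.

**Example 4.4** Let $P=X=Y=\ell^2$, $K=\ell^2_+$, $f(p,x)=p+x$ and $C(p)=\mathbb B$. Then
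$$\mathcal B(p)=\{p-\lambda:\|\lambda\|=1,\ \lambda_i>0\text{ for all }i\}.$$
Fix one such $\lambda$, and take $\bar p=0$ and $\bar x=\bar y=-\lambda$.

Conditions (H1), (H5) and (H7) fail. The normalized finite truncations of $-\lambda$ converge to $\bar y$, and they are minimal in $\mathbb B$ but not Borwein minimal. Hence (H2) and uniform efficiency fail as well.

Conditions (E), (W) and (R) clearly hold, and
$$F_t(u)=u+\{z:t\|z\|^2\le2\langle\lambda,z\rangle\}.$$
If $\langle\lambda,z\rangle\ge0$ and $z_n=z+t_n\|z\|^2\lambda$, then $u_n+z_n\in F_{t_n}(u_n)$ for large $n$. So $D^wF(u)=u+\{z:\langle\lambda,z\rangle\ge0\}$, and (D) holds.

For the sequences defining $Q$, we have $\langle p_n-y_n,y_n'-y_n\rangle\ge0$ and $p_n-y_n\to\lambda$ in norm. Thus $\langle\lambda,\cdot\rangle\ge0$ on $Q$, which gives (U).

Finally, a minimal point of $D^wF(u)$ has the form $u+z$ with $z\perp\lambda$. Take $u_n=u$, $v_n=u+z_n$ and $\varepsilon_n=t_n$. If $u+\zeta\in S_n$, then
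$$\tfrac12t_n\|\zeta\|^2\le\langle\lambda,\zeta\rangle\le t_n\|z\|^2+t_n\|z_n-\zeta\|.$$
The sets $S_n$ are therefore uniformly bounded, and (S) holds. Theorem 4.1 yields
$$D^w\mathcal B(u)=u+\lambda^\perp\qquad\text{for all }u\in\ell^2.$$

**Remark 4.5** The conditions of Theorems 3.3 and 4.1 are sufficient, and our necessity results for (1.1) concern convex profile sets. In Theorem 3.6, Steps 1 and 2 use only Lipschitz perturbations and work in every Banach space. Step 3 uses the assumption on the dual ball, and its perturbation is calm but may be discontinuous away from $\bar p$. We do not know whether (M1) is necessary without that assumption, or when only Lipschitz perturbations are allowed.
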